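# Fixed-time leader-follower consensus from relative positions with one dynamic follower per strongly connected component

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many followers need memory to achieve leader-follower consensus in a predefined time when only relative positions are measured. The agents are integrator chains of any order $n\ge2$, with bounded disturbances and a bounded unknown leader input. The graph is directed, fixed, known and rooted at the leader, and no messages are exchanged. First, it is shown that every strongly connected component of the follower graph needs a follower with memory, even if the memoryless laws are discontinuous and time-varying, provided they are locally bounded. Then, an autonomous protocol attaining this bound is constructed. One arbitrarily chosen follower per component runs a hybrid controller with a resolution parameter $h$, and every other follower applies a static function, independent of $h$, to one measured number. After the predefined time, the $r$-th derivative of the tracking error is $O(h^{n-r})$ for all initial conditions, with controls bounded independently of $h$. Thus, consensus is exact in the ideal sliding limit $h\to0$. The gains depend on the graph and are not given in closed form.

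## 1 Introduction

Consensus is a basic coordination task for a Multi-Agent System (MAS) [2]. In its leader-follower version, all agents must track a leader that only some of them observe. When the task has a deadline, fixed-time stability [3] is the relevant property, since it provides an Upper Bound of the Settling-Time (*UBST*) valid for all initial conditions.

Trujillo et al. [1] gave an autonomous and a non-autonomous protocol with a user-defined *UBST* for perturbed double integrators on undirected graphs. In both, every follower runs an observer of the leader, transmits two estimates, and measures its own position and velocity. High-order agents and directed graphs are listed there as future work. Related observer-based schemes treat high-order agents [4], dispense with velocity measurements [5], or transmit a single scalar [6]. Finite-time tracking from relative positions has also been obtained with auxiliary systems [7]. Nevertheless, these designs place a dynamic system at every follower.

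Networks in which only a few nodes are dynamic, or dissipative, have been studied in other settings. Corfmat and Morse [8] characterized when static local feedback makes a linear system controllable and observable through a single channel. However, continuous static laws cannot give exact tracking, because at zero error they cannot match an unknown disturbance. Networks of oscillators with few damped nodes were analyzed in [9, 10]. Those results are asymptotic and rest on an energy balance, which is generally unavailable for directed graphs or for agents of order three or more.

In this paper, we ask how much of the architecture of [1] can be removed. We remove all communication and all sensors except one weighted sum of relative positions per follower. We prove that the least number of followers with memory is then **the number of strongly connected components of the follower graph**, for every order $n\ge2$. In particular, if the followers in [1] form a connected graph, one dynamic follower can replace all $N$ observers. The lower bound covers non-autonomous protocols with bounded gains, and the matching protocol is autonomous. It does not use passivity: the dynamic follower steers the others through its own motion and reconstructs their states from its single measurement.

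The result has two costs compared with [1]. The design needs the weights of the graph, and its gains come from compactness arguments. Also, the dynamic follower is hybrid, so exact consensus is understood as the limit of its implementations, in the sense of ideal sliding [11] and of constructive motions [12].

Several ideas are borrowed. The lower bound applies Liouville's theorem, and Lemma 5 is in the spirit of [8]. We also use dither [13], alternation of observation and steering [14], different homogeneity degrees at zero and at infinity [15], and zooming in and out [16]. The contribution is the matching construction, which to our knowledge is new.

The remainder is organized in six sections. Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves the lower bound, and Section 5 constructs the protocol. An example and the conclusions are given in Sections 6 and 7.

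## 2 Preliminaries

### 2.1 Graph theory

Let $a_{ij}>0$ if follower $i$ senses follower $j\ne i$, and $b_i>0$ if it senses the leader. All other weights are zero. Define $M_{ij}=-a_{ij}$ for $i\neq j$ and $M_{ii}=b_i+\sum_ja_{ij}$.

**Definition 1.** Edges point from the sensed agent to the sensing one. The graph is *rooted* if every follower is reachable from the leader. A *component* is a maximal set of followers that are reachable from each other.

**Lemma 1** ([17, Ch. 6]). *If the graph is rooted, the principal block of $M$ indexed by a component is an irreducible nonsingular M-matrix. Its inverse has positive entries and positive principal minors.*

### 2.2 On discontinuous systems

Discontinuous static feedback is understood in the sense of Filippov. We use the following form of continuous dependence.

**Lemma 2** ([18, §8]). *Let $f(t,Y)$ be measurable and locally bounded on $[0,T]\times\mathbb R^d$, and let $f_l$ be its mollifications in $Y$, with radii tending to zero. Suppose that all maximal Filippov solutions of $\dot Y=f$ starting in a compact set are defined on $[0,T]$. Then, for large $l$, so are the solutions of $\dot Y=f_l$ starting in that set, and their distance to the set of those Filippov solutions tends to zero uniformly.*

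**Lemma 3.** *If $w^{(n-1)}$ is absolutely continuous and $w^{(n)}\ne0$ almost everywhere (a.e.), then $w$ spends zero time in any countable set.*

*Proof.* The derivative of an absolutely continuous function vanishes a.e. on each level set. Applying this $n$ times gives $w^{(n)}=0$ a.e. on each level set of $w$. ∎

## 3 Problem statement

Consider the leader and the followers

$$x_0^{(n)}=u_0,\qquad x_i^{(n)}=u_i+\Delta_i,\quad i=1,\dots,N,$$

where $n\ge2$ and the graph is rooted. The signals $u_0$ and $\Delta_i$ are unknown and measurable, and $|u_0|+|\Delta_i|\le D$ for a known $D>0$. The model of [1] has $n=2$. Let $\xi_i=x_i-x_0$. Follower $i$ only has access to

$$e_i=\sum_ja_{ij}(x_i-x_j)+b_i(x_i-x_0)+\nu_i=(M\xi)_i+\nu_i,$$

where $\nu_i$ is a continuous measurement noise.

A follower is *memoryless* if $u_i=f_i(t,e_i)$ with $f_i$ Borel measurable and locally bounded. Otherwise it is *dynamic*. Dynamic followers may depend on a resolution parameter $h\in(0,1]$, and memoryless followers may not.

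**Definition 2.** A protocol achieves *consensus in the predefined time $T_c$* if there is a constant $C$ with the following property. For every $h$, every initial state of the agents and controllers, all admissible $u_0,\Delta_i$, and all noises with $|\nu_i|\le h^n$, every solution exists for all $t\geq0$ and

$$|\xi_i^{(r)}(t)|\le Ch^{n-r}\quad(0\le r<n),\qquad |u_i(t)|\le C,\qquad t\ge T_c. \tag{1}$$

Hence, every limit of solutions as $h\to0$ satisfies $x_i(t)=x_0(t)$ for all $t\ge T_c$. The objective is to minimize the number of dynamic followers.

**Remark 1.** The exponents in (1) are those of real sliding of order $n$ [11], and they cannot be increased. Indeed, for small $\lambda>0$, the leader trajectory $x_0=\lambda h^n\sin(t/h)$ with noise $\nu_i=b_ix_0$ produces the same measurements as $x_0=0$ without noise.

## 4 A lower bound for autonomous and non-autonomous protocols

**Theorem 1.** *Suppose that all followers of a component are memoryless. Let $u_0,\Delta_i,\nu_i$ vanish, and fix continuous trajectories on $[0,T]$ for the outside agents that the component senses. For every $C>0$, the component has a solution that either cannot be continued to $T$ or has an error state of norm greater than $C$ at time $T$. Consequently, consensus in a predefined time requires a dynamic follower in every component.*

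*Proof.* The errors of the component satisfy $\xi^{(n)}=f(t,\xi)$, with $f$ measurable and locally bounded. Let $Y=(\xi,\dots,\xi^{(n-1)})$. Since $n\ge2$, the function $f$ does not depend on $\xi^{(n-1)}$. Thus, the mollified vector fields have zero divergence and their flows preserve volume.

Suppose that the assertion fails. By Lemma 2, some mollified flow maps the ball of radius $C+2$ into the ball of radius $C+1$, which is impossible.

Finally, the outside agents that influence a component are not influenced by it. Their trajectories can therefore be fixed before its initial state is chosen, and (1) fails. ∎

## 5 Fixed-time leader-follower consensus using one dynamic follower per component

Until Theorem 3, we consider a single component, and $N$ and $M$ denote its size and its block. Its measurements are $e=M\xi+\bar\nu$, where

$$\bar\nu_i=\nu_i-\sum_{l\text{ outside}}a_{il}\xi_l . \tag{2}$$

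Give the label $1$ to the follower chosen to be dynamic, and label the others in order of increasing distance from it. Set $p(j)=\min\{l:M_{jl}\ne0\}$. Then $p(1)=1$, and $p(j)<j$ for $j\ge2$. We call $j\geq 2$ a *child* of $p(j)$.

### 5.1 The memoryless laws

For each *level* $m\in\mathbb Z$, define units of position, time and control by

$$R_m=2^{nm},\qquad \tau_m=2^{-|m|},\qquad \Phi_m=R_m/\tau_m^n=\max\{1,R_m^2\}.$$

Note that $\sum_m\tau_m=3$. For $j\ge2$ and $1\le s\le 2$, let

$$\psi_j(s)=s+\max\{0,\,s-1-1/j\},\qquad \varphi_j(R_ms)=\Phi_m\psi_j(s).$$

Extend $\varphi_j$ by affine interpolation on each interval $[2R_m,R_{m+1}]$, and then as an odd function. Away from zero, $\varphi_j$ is continuous, nonzero and piecewise affine with nonzero slopes. Moreover,

$$\varphi_j(2^{-n}s)=\varphi_j(s)\quad(0<|s|\le1),\qquad \varphi_j(2^ns)=4^n\varphi_j(s)\quad(|s|\ge1). \tag{3}$$

The protocol has the structure

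$$s_j=\frac{e_j}{\Lambda M_{jp(j)}\delta^{p(j)}},\qquad u_1=\Lambda\omega^n\delta\, v,\qquad u_j=\Lambda\omega^n\delta^j\gamma_j\varphi_j(s_j)\quad(j\ge2). \tag{4}$$

The constants $\Lambda,\omega,\gamma_j>0$ and $\delta\in(0,1]$, as well as the input $v$, are chosen below. Put $\xi_j(t)=\Lambda\delta^j\sigma_j(\omega t)$, and use $\omega t$ as the time variable until Theorem 3. Then

$$\sigma_1^{(n)}=v+d_1,\qquad \sigma_j^{(n)}\in\gamma_j\varphi_j(s_j)+d_j\quad(j\ge2),\qquad s=W\sigma+z. \tag{5}$$

Here $|d_j|\le D/(\Lambda\omega^n\delta^N)$, each $z_j$ is a constant multiple of $\bar\nu_j$, and

$$W_{jl}=\delta^{\,l-p(j)}M_{jl}/M_{jp(j)}\quad(l\ge p(j)),\qquad W_{jl}=0\quad(l<p(j)).$$

Let $X=(\sigma,\dots,\sigma^{(n-1)})$, with the maximum norm.

*Level-$m$ units* are obtained by dividing $\sigma,s,z$ by $R_m$, time by $\tau_m$, and $v,d$ by $\Phi_m$. In these units the norm of the state is $\|X\|_m=\max_{j,r}|\sigma_j^{(r)}|\tau_m^r/R_m$, and

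$$2\|X\|_{m+1}\le\|X\|_m\le4^n\|X\|_{m+1}. \tag{6}$$

System (5) keeps its form, with $\varphi_j$ replaced by $\varphi_j^m(s)=\varphi_j(R_ms)/\Phi_m$. We denote this system by $\Sigma_m$.

By (3), on each compact subset of $\mathbb R\setminus\{0\}$ the function $\varphi_j^m$ is eventually independent of $m$ as $m\to+\infty$, and also as $m\to-\infty$. This defines $\Sigma_m$ for all $m$ in the compact space $\bar{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$. Since $|\varphi_j^m(s)|\le3$ for $0<|s|\le1$, we set $\varphi_j^m(0)=[-3,3]$. Every Filippov solution satisfies the resulting inclusion.

Setting $\delta=0$ in $W$, together with $\gamma_j=1$ and $d=z=0$, gives the *tree model*

$$\sigma_1^{(n)}=v,\qquad \sigma_j^{(n)}\in\varphi_j^m(\sigma_{p(j)})\quad(j\geq2). \tag{7}$$

If $v$ is bounded and nonzero a.e., the solution of (7) from any initial state is unique and has no finite escape time. Indeed, by Lemma 3 and induction on $j$, each $\sigma_j$ is determined by its predecessors and is nonzero a.e.

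### 5.2 Steering through one follower

**Lemma 4.** *For every $m\in\bar{\mathbb Z}$, every initial state and every $\rho>0$, some piecewise polynomial input $v$, nonzero a.e., takes (7) to $\|X\|<\rho$ in finite time.*

*Proof.* The functions $\psi_j$ have their corners at different points, so they are linearly independent. Hence, the convex hull of the vectors $\pm(\psi_2(s),\dots,\psi_N(s))$, $1\le s\le2$, contains a cube $[-c_0,c_0]^{N-1}$ with $c_0>0$.

If $m<+\infty$, then (3) gives $\lambda,a>0$ such that

$$\varphi_j^m(\lambda s)=a\psi_j(s)\quad(1\le s\le2),\qquad \varphi_j^m(2^{-n}s)=\varphi_j^m(s)\quad(0<|s|\le3\lambda). \tag{8}$$

In this case, set $U=[-ac_0,ac_0]$. If $m=+\infty$, the first identity in (8) holds for pairs $(\lambda,a)$ with $a$ arbitrarily large, and we set $U=\mathbb R$. Call an input *admissible* if it is piecewise polynomial, takes values in $U$, and is nonzero a.e.

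First, we show that a follower at zero can imitate any admissible inputs $v_j$ for its children on an interval $[0,T]$. Precisely, there are uniformly bounded polynomials $w_l$, vanishing to order $n$ at $0$ and $T$, such that $w_l^{(n)}$ is admissible and

$$\varphi_j^m(w_l)\to v_j\quad\text{weakly-}*\text{ for every child }j. \tag{9}$$

To see this, note that the vector $(v_j)$ takes values in the cube of half-width $ac_0$, after choosing $a$ large if $m=+\infty$. Fast switching among the terms of convex combinations then gives (9) for step functions with values in $\pm\lambda[1,2]$. Each step function is a limit in measure of nonzero polynomials $t^n(T-t)^nP(t)$ bounded by $3\lambda$, so (9) also holds for such polynomials. Their $n$-th derivatives are nonzero a.e. If $m<+\infty$, multiply each polynomial by a power of $2^{-n}$ so that its $n$-th derivative lies in $U$. By (8), this does not change $\varphi_j^m(w_l)$.

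Now, let $\mathcal T_k$ be the system of followers $k,\dots,N$ in which follower $j$ has a free admissible input if $j=1$ or $p(j)<k$, and obeys (7) otherwise. We prove by downward induction that $\mathcal T_k$ can be steered from any state arbitrarily close to zero. The system $\mathcal T_{N+1}$ is empty, and $\mathcal T_1$ is (7).

Follower $k$ has a free input in $\mathcal T_k$. If its state is nonzero, bring it exactly to zero along the Hermite interpolation polynomial on an interval of length $T'$. The corresponding input is a nonzero polynomial of size $O(1/T')$, so it is admissible for large $T'$. Meanwhile, give the other free inputs any admissible values.

From the state so reached, choose inputs that steer $\mathcal T_{k+1}$ to norm less than $\rho$. Keep those that are also free in $\mathcal T_k$, and imitate the remaining ones by setting $\sigma_k=w_l$. By (9), the states of the children of $k$ converge uniformly to their trajectories in $\mathcal T_{k+1}$. Their limiting positions are nonzero a.e. by Lemma 3. Therefore, the inputs of their own children converge boundedly and a.e., and the same argument applies to all further descendants. Since follower $k$ ends at zero, a large $l$ completes the induction. ∎

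### 5.3 Observing through one follower

Follower 1 receives no information in the tree model. For $\delta>0$, however, it generically observes the whole component.

**Lemma 5.** *Fix $\delta>0$. For almost every $(\gamma_2,\dots,\gamma_N)$, the following holds. Let $A\subseteq\{2,\dots,N\}$, let each $K_j/\gamma_j$ be a slope of some $\varphi_j^m$, and let $c_j$ be constants. If $s=W\sigma$ satisfies*

$$\sigma_1^{(n)}=0,\qquad s_j=0\quad(j\notin A),\qquad \sigma_j^{(n)}=K_js_j+c_j\quad(j\in A)$$

*on an interval, then $\sigma^{(n)}=0$ on that interval.*

*Proof.* The matrix $W$ is obtained from $M$ by scaling rows and columns. By Lemma 1, $G=W^{-1}$ has no zero entry, and its principal submatrices are invertible.

Call $K\in\mathbb R^{N-1}$ *exceptional* if there are $\lambda\in\mathbb C$ and $g\in\mathbb C^N\setminus\{0\}$ such that

$$g_1=(Gg)_1=0,\qquad K_jg_j=\lambda(Gg)_j\quad\text{whenever }g_j\ne0.$$

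Let $S$ be the support of $g$. Since no $G_{1j}$ vanishes, $|S|\ge2$. Normalize one entry of $g$ to $1$, and eliminate another using $(Gg)_1=0$. The $|S|$ numbers $K_j=\lambda(Gg)_j/g_j$, $j\in S$, are then values of rational functions of $|S|-1$ variables. These functions are algebraically dependent, so $K$ satisfies a nontrivial polynomial equation determined by $S$. Thus, the exceptional set has measure zero. There are countably many slopes and none is zero, so for almost every $\gamma$ no choice of slopes is exceptional.

Fix such a $\gamma$. The case $A=\emptyset$ is immediate. Otherwise, $G_{AA}s_A^{(n)}=K_As_A+c_A$, where $K_A=\operatorname{diag}(K_j)_{j\in A}$. Hence, $g=s_A^{(n)}$ is smooth and satisfies

$$g^{(n)}=Fg,\qquad G_{1A}g=0,\qquad F=G_{AA}^{-1}K_A .$$

Repeated differentiation shows that $g(t)$ lies in the $F$-invariant subspace $\bigcap_{i\ge0}\ker(G_{1A}F^i)$. A complex eigenvector of $F$ in this subspace, extended by zero, would make $K$ exceptional. Therefore $g=0$, and $\sigma^{(n)}=Gs^{(n)}=0$. ∎

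### 5.4 An observer/controller cycle

In a *cycle*, follower 1 applies $v=1$ for a fixed time while recording finitely many samples of $s_1$. It then uses the samples to select an input from a finite list, and applies that input.

**Lemma 6.** *There are $\delta>0$, gains $\gamma_j$ as in Lemma 5, constants $\eta,\varepsilon\in(0,1]$ and $B,\ell\ge1$, and a cycle for each $\Sigma_m$, $m\in\mathbb Z$, with the following properties.*

1. *The cycle always has duration in $[1,\ell]$ and satisfies $|v|\le B$.*
2. *If $\|X(0)\|\le\eta$ and $|d_j|,|z_j|\le\varepsilon$, then $\|X\|\le B$ and $|s_1|\le B$ throughout the cycle, and $\|X\|\le4^{-n}\eta$ at its end.*

*Proof.* By the *perturbation* we mean the largest of $\delta$, $|\gamma_j-1|$, $\|d\|_\infty$ and $\|z\|_\infty$.

First, for $\mu\in\bar{\mathbb Z}$, solve the tree model of level $\mu$ on $[0,2]$ with $X(0)=0$ and $v=1$. By Lemma 3, there is a nondegenerate compact interval $I_\mu\subset[1,2]$ on which each $\sigma_{p(j)}$, $j\ge2$, stays in the interior of one affine piece of $\varphi_j^\mu$.

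By Lemma 8(b) in the Appendix, there are a neighborhood of $\mu$ and $\eta_\mu\in(0,1]$ with the following property. If $m$ lies in this neighborhood, and both $\|X(0)\|$ and the perturbation are at most $\eta_\mu$, then every solution of $\Sigma_m$ stays within distance $1$ of that trajectory, and each $s_j$ stays in the same piece during $I_\mu$. We may also assume that $\varphi_j^m=\varphi_j^\mu$ on this piece.

Take a finite subcover of $\bar{\mathbb Z}$ and assign one of its indices $\mu$ to each $m$. Let $\eta$ be the least of the corresponding $\eta_\mu$. The first part of the cycle ends at $t_\mu=\max I_\mu$. Up to that time, $\|X\|\le B_0$ for a common constant $B_0$.

Next, for each $(\mu,Y)\in\bar{\mathbb Z}\times\{\|Y\|\le B_0\}$, Lemma 4 gives an input that steers the tree model from $Y$ to norm less than $4^{-n}\eta$. By Lemma 8(b), this input achieves the same, with bounded trajectories, for all nearby levels and initial states and all small perturbations. Compactness yields a finite list of inputs, a common tolerance for the perturbation, and a Lebesgue number for the cover. Thus, there is $\rho>0$ such that a successful input can be selected from the list whenever $m$ is known and $X(t_\mu)$ is known within $\rho$.

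None of these choices depends on $\delta$ or $\gamma$. We now fix $\delta>0$ and $\gamma$ within all the tolerances, with $\gamma$ as in Lemma 5.

It remains to estimate the state. During $I_\mu$, the system has the form

$$\dot X=\mathcal A_\mu X+b_\mu+O(\varepsilon),\qquad s_1=\mathcal CX+O(\varepsilon),$$

with known $\mathcal A_\mu,b_\mu,\mathcal C$. The pair $(\mathcal C,\mathcal A_\mu)$ is observable. Indeed, a solution of $\dot X=\mathcal A_\mu X$ with zero output satisfies the hypotheses of Lemma 5 with $A=\{2,\dots,N\}$ and $c_j=0$. Hence $K_js_j=0$ for all $j\geq2$, so $s=0$ and $X=0$.

Consequently, the rows $\mathcal Ce^{\mathcal A_\mu(t-t_\mu)}$, $t\in I_\mu$, span the dual of the state space. Samples at $nN$ suitable instants determine $X(t_\mu)$ through an affine formula, with error $O(\varepsilon)$. Only finitely many $\mu$ occur, so a small $\varepsilon$ makes this error less than $\rho$ and respects all the tolerances. The bounds $B$ and $\ell$ exist because the covers are finite. ∎

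From now on, $\delta$, $\gamma$ and the cycles are fixed. The next lemma shows that an error cannot remain hidden from follower 1.

**Lemma 7.** *There are $\theta,\beta\in(0,1]$ such that the following holds for every solution of every $\Sigma_m$ with $|v|\le B$ and $|d_j|,|z_j|\le\beta$.*

1. *If $\|X(t)\|\le4^n$, then $\|X(t')-X(t)\|\le1/2$ whenever $|t'-t|\le\theta$.*
2. *If $|s_1(t)|\le\beta$ and $|\int_0^tv|\le\beta$ for all $t\in[0,\theta]$, then $\|X(t)\|\notin[1,4^n]$ for all $t\in[0,\theta]$.*

*Proof.* On $\|X\|\le4^n+1$, the derivative $\dot X$ is bounded uniformly in $m$ and in $\beta\le1$. This gives $\theta$.

Suppose that the second assertion fails along a sequence $\beta\to0$. The corresponding solutions are uniformly bounded by the first assertion, and their inputs tend to zero weakly-$*$. By Lemma 8(a), some $\Sigma_m$ with $m\in\bar{\mathbb Z}$ has a solution $X\not\equiv0$ with $v=d=z=0$ and $s_1\equiv0$.

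Since $W$ is invertible, there is an interval on which some $s_j$ never vanishes. Shrink this interval once for each index, so that every $s_j$ either vanishes identically or stays in one closed affine piece of $\varphi_j^m$. Let $A\neq\emptyset$ be the set of indices of the second kind. Lemma 5 gives $\sigma^{(n)}=0$, whereas $\sigma_j^{(n)}=\gamma_j\varphi_j^m(s_j)\ne0$ for $j\in A$. This is a contradiction. ∎

### 5.5 A fixed-time supervisor

Choose positive integers $H,H',L,J$ with

$$48B\,2^{-H}\le\beta,\qquad H'=H+2n+3,\qquad L=2^{H'},\qquad 2^{H'+1-J}\le\eta, \tag{10}$$

and decrease $\varepsilon$ so that $\varepsilon\le\min\{\beta,1/(L\ell)\}$.

Follower 1 stores a level $m\ge m_0$, where $m_0=\lfloor\log_2h\rfloor$. This is the only use of $h$. A *stage* of level $m$ consists of $L$ consecutive cycles for $\Sigma_m$, executed in level-$m$ units. Let $q$ be the integral of $v$ since the start of the stage. The rules are:

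- If $|s_1|\ge4B$ or $|q|\ge4B$ in level-$m$ units, an *alarm* aborts the stage, and a stage of level $m+J$ starts immediately.
- If the stage is completed, a stage of level $\max\{m-1,m_0\}$ starts.

Only finitely many alarms can occur at one instant, since $q$ is reset and the threshold for $s_1$ grows. We write $m(t)$ for the level after all events at time $t$. The initial level, the initial position within the stage, the stored samples and the initial value of $q$ are arbitrary. Thus, the controller is autonomous and needs no common clock.

**Theorem 2.** *Let $k_0\ge m_0$ be an integer, let $|d_j|\le\varepsilon$, and let $z$ be continuous with $|z_j|\le\varepsilon R_{k_0}$. Then every solution of (5) under the supervisor exists for all $t\ge0$, is bounded, and has finitely many events on bounded intervals. Moreover,*

$$m(t)\le k_0+2J,\qquad \|X(t)\|_{k_0+2J+H'}<1\qquad\text{for }t\ge T^*:=1+6L\ell. \tag{11}$$

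*If the initial level is at most $k_0$ and $\|X(0)\|_{k_0}\le1$, these inequalities hold for all $t\ge0$.*

The proof has three parts. The first two show that the level eventually bounds the error, and the third shows that the level decreases.

*Proof.* In the units of any level $k\ge k_0$, we have $|d_j|,|z_j|\le\varepsilon$. Note also that a solution can be continued, with no accumulation of events, as long as its state and level remain bounded.

*Part 1.* We claim that for $k\ge k_0$:

> (∗) An interval of length $\theta\tau_k$ on which $m(t)\le k-H$ contains no instant with $\|X\|_k\in[1,4^n]$.

On such an interval, $|v|\le B$ and $|s_1|\le4B\,2^{-H}\le\beta$ in level-$k$ units. To bound $\int v$, let $V_m=\Phi_m\tau_m$, so that $V_{m+1}\ge2V_m$. By the alarm rule, any portion of a stage of level $m$ contributes at most $8BV_m$ in absolute value.

Split the stages meeting the interval into consecutive groups, ending a group at each completed stage and at the last stage. Within a group, $V_m$ at least doubles at each step, so its sum is at most twice its final value. The first and last groups have final values at most $2^{-H}V_k$. Every other group ends with a full stage inside the interval. That stage lasts at least $L\tau_m$, so its $V_m$ is at most $\Phi_k/L$ times its duration. Therefore, over any subinterval,

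$$\Big|\int v\Big|\le16B\big(2\cdot2^{-H}+1/L\big)V_k\le\beta V_k .$$

Lemma 7 now proves (∗).

*Part 2.* Let $\bar m(t)=\max\{m(t),k_0\}$. We first find $t_1\le1$ such that

$$\|X(t_1)\|_{\bar m(t_1)+H}\le4^n+1. \tag{12}$$

If (12) holds at time zero, take $t_1=0$. Otherwise, let $k$ be the largest integer with $\|X(0)\|_k\ge1$. Then $k\ge\bar m(0)+H$, and $\|X(0)\|_k\le4^n$ by (6). While $m(t)\le k-H$ and $t\le\theta\tau_k$, Lemma 7 gives $\|X\|_k\le4^n+1$. By (∗), the level exceeds $k-H$ for the first time at some $t_1\le\theta\tau_k\le1$, and (12) follows.

By (6), (10) and (12), we have $\|X(t_1)\|_{\bar m(t_1)+H'-1}<1/2$. We claim that

$$\|X(t)\|_{\bar m(t)+H'}<1\qquad\text{for all }t\ge t_1. \tag{13}$$

Suppose that (13) first fails at $t_2>t_1$, and put $k=\bar m(t_2)+H'$. The level falls by at most one at any instant, so $\|X(t_2)\|_{k+1}\le1$. Hence $\|X(t_2)\|_k\in[1,4^n]$.

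On $[\max\{t_1,t_2-\theta\tau_k\},t_2]$ we have $\bar m\le\bar m(t_2)+1$. Otherwise, this interval would contain a full stage of level $\bar m(t_2)+1$, which lasts at least $L2^{1-H'}\tau_k>\tau_k$.

If $t_1\ge t_2-\theta\tau_k$, it follows that $\bar m(t_1)+H'-1\le k$, and so $\|X(t_1)\|_k<1/2$. This contradicts the first assertion of Lemma 7. If $t_1<t_2-\theta\tau_k$, the interval $[t_2-\theta\tau_k,t_2]$ contradicts (∗). Thus, (13) holds.

*Part 3.* Call a newly started stage of level $m\ge k_0$ *good* if it starts with $\|X\|_m\le\eta$. During a good stage, Lemma 6 and $\sigma_1^{(n)}=v+d_1$ give, in level-$m$ units,

$$|s_1|\le B,\qquad |q|\le2B+\varepsilon L\ell<4B.$$

Hence, the stage is completed and ends with $\|X\|_m\le4^{-n}\eta$. If $m>k_0$, the next stage is good by (6).

Consider an alarm raised at a level $m\ge k_0$ and a time $t>t_1$. Taking the left limit in (13), and allowing for a decrease of the level at that same instant, gives $\|X(t)\|_{m+H'+1}\le1$. By (6) and (10), the new stage is good. Thus, no further alarm occurs before the level has descended to $k_0$.

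A descent without alarms takes at most $L\ell\sum_m\tau_m=3L\ell$. After $t_1$, at most one alarm occurs before the level is at most $k_0$, so this happens by time $t_1+6L\ell\le T^*$. Each later excursion above $k_0$ starts at a level at most $k_0+J$ and contains at most one further alarm. Therefore, the level never again exceeds $k_0+2J$. Together with (13), this proves boundedness, global existence and (11).

Under the additional initial assumptions, $t_1=0$, and an alarm raised at time zero at a level $m\geq k_0$ also starts a good stage. The bound on excursions then applies from the outset. ∎

The main result follows by combining the components.

**Theorem 3.** *Let $n\ge2$ and $T_c,D>0$, and let the graph be rooted, with $c$ components. Choose any one follower in each component. There are parameters, depending only on these data, such that the autonomous protocol (4), with the supervisor at the chosen followers, achieves consensus in the predefined time $T_c$ in the sense of Definition 2. Consequently, the least number of dynamic followers is exactly $c$, both among autonomous and among non-autonomous protocols.*

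*Proof.* For each component, take the constants constructed above and set

$$\omega=\frac{c\,T^*}{T_c},\qquad \Lambda=\frac{D}{\varepsilon\,\omega^n\delta^N},$$

where $N$ is the size of that component. Then $|d_j|\le\varepsilon$, and the normalized time $T^*$ corresponds to the physical time $T_c/c$.

Order the components so that each senses only itself, the leader and earlier components. We show by induction that the $i$-th component has bounded global solutions and satisfies the bounds in (1) for $t\ge iT_c/c$. Below, $C$ denotes constants independent of $h$ and of the initial state.

By the induction hypothesis, the signal (2) is continuous and bounded. Theorem 2 with a sufficiently large $k_0$ gives global existence and boundedness.

For $t\ge(i-1)T_c/c$, the same hypothesis gives $|\bar\nu_j|\le Ch^n$. Since $h^n\le R_{m_0+1}$, Theorem 2 applies from that time with some $k_0\le m_0+C$. By (11) and (6),

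$$m(t)\le m_0+C,\qquad \|X\|_{m_0}\le C\qquad\text{for }t\ge iT_c/c .$$

As $m_0\le0$, this implies $|\sigma_j^{(r)}|\le C2^{(n-r)m_0}\le Ch^{n-r}$. Furthermore, $|v|\le B\Phi_{m(t)}\le C$ and $|s_j|\le C$, so all controls are bounded by a constant. This proves (1). Minimality follows from Theorem 1. ∎

**Remark 2.** The last assertion of Theorem 2, applied component by component, gives two further properties. First, for bounded initial errors and initial levels bounded above, errors and controls are bounded uniformly in $h$. Hence, limits as $h\to0$ exist by the Arzelà–Ascoli theorem. Second, consensus is stable uniformly in $h$. If $h\le g\le1$, the initial levels satisfy $2^m\le g$, and $|\xi_i^{(r)}(0)|\le g^{n-r}$, then $|\xi_i^{(r)}(t)|\le Cg^{n-r}$ for all $t\ge0$.

## 6 Illustrative example

Consider a platoon with unit weights, in which follower $1$ senses the leader and follower $j\ge2$ senses follower $j-1$. There are $N$ components, so every follower needs memory.

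Now, let follower $1$ also sense follower $N$. There is a single component, and one dynamic follower suffices for every $N\geq2$ and $n\ge2$. Without noise, the signals in (5) are

$$s_j=\sigma_{j-1}-\delta\sigma_j\quad(j\ge2),\qquad s_1=\sigma_1-\tfrac12\delta^{N-1}\sigma_N .$$

Commands travel along the platoon through terms of order one, whereas information returns through the coefficient $\delta^{N-1}/2$. This is why Lemma 6 fixes the steering inputs first, then $\delta$, and the disturbance tolerance last. It also indicates that the gains of this construction can be very large.

## 7 Conclusions

We determined the least number of dynamic followers for predefined-time consensus of perturbed integrator chains of order $n\geq2$, on a fixed and known rooted graph, when each follower measures one sum of relative positions and sends no messages. This number equals the number of strongly connected components, and bounded time-varying gains do not reduce it. The matching protocol has the optimal order of accuracy under measurement noise and is exact in the limit of vanishing resolution. It remains open to find the least gains for which one dynamic follower suffices, and to decide whether the hybrid controller can be replaced by a differential equation whose order is independent of $N$.

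## Appendix

**Lemma 8.** *Consider solutions $X_l$ of $\Sigma_{m_l}$ with data $(\delta_l,\gamma_l,v_l,d_l,z_l)$ on $[0,T]$. Suppose that $m_l\to m$ in $\bar{\mathbb Z}$, $\delta_l\to\delta\ge0$, $\gamma_l\to\gamma$, and $d_l,z_l\to0$ uniformly. Suppose also that the $v_l$ are uniformly bounded and converge weakly-$*$ to $v$.*

*(a) If the $X_l$ are uniformly bounded on $[0,T]$, a subsequence converges uniformly to a solution of $\Sigma_m$ with data $(\delta,\gamma,v,0,0)$.*

*(b) Suppose that the limit system is (7), that $v\ne0$ a.e., and that $X_l(0)$ converges. Then the maximal solutions $X_l$ exist on $[0,T]$ for large $l$ and converge uniformly to the solution of (7) with the limiting initial state.*

*Proof.* (a) The functions $\varphi_j^m$ are bounded on bounded sets, uniformly in $m$. Thus, along a subsequence, $X_l$ converges uniformly and $\dot X_l$ converges weakly-$*$. At times where the limit satisfies $s_j\ne0$, the feedback terms converge to $\gamma_j\varphi_j^m(s_j)$. At times where $s_j=0$, all their limit points lie in $\gamma_j[-3,3]$. Dominated convergence and Fatou's lemma show that the weak-$*$ limit satisfies the inclusion.

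(b) Let $X$ be the solution of (7). If the assertion fails, then along a subsequence $\|X_l-X\|$ first reaches some fixed $\rho>0$ at times $t_l\to t^*$. Up to $t_l$, the $X_l$ are uniformly bounded and uniformly Lipschitz, so $t^*>0$. By (a) and uniqueness, they converge to $X$ on $[0,t]$ for every $t<t^*$. The Lipschitz bound then gives $\|X_l(t_l)-X(t_l)\|\to0$, a contradiction. ∎
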